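# ON THE DELAY OF MR AND CG UNDER RANDOM ROUNDING ERRORS FOR ONE-DIMENSIONAL DIFFUSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In exact arithmetic, the minimal residual (MR) and conjugate gradient (CG) methods solve a symmetric positive definite system of order $n$ in at most $n$ steps. We determine how many steps they need under random rounding errors when the system discretizes $-(au')'=f$ with Dirichlet boundary conditions and a uniformly positive, piecewise Lipschitz coefficient. With probability tending to one as $n\to\infty$, the number is $(\tau+o(1))n$, where $\tau=\int_0^1(a_{\max}/a(t))^{1/2}dt$. Hence the step count of exact arithmetic survives if and only if the coefficient is constant, which is the Toeplitz case. The reason is that the errors force the computed Lanczos matrix to be asymptotically Toeplitz.

The result concerns the coupled two-term recurrences, with unbiased, conditionally independent errors of comparable variance in all vector entries. The precision may range from order $\log n$ to order $n^{1/10}$ digits. The tolerance is an inverse power of $n$ that lies at least a factor $n^2$ below the exact next-to-last convergence quantity. Such a tolerance exists for every bounded source term and almost all boundary values. The upper bound on the step count holds for arbitrary errors of this size. The lower bound uses their randomness and is not claimed for round-to-nearest arithmetic.

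**Key words.** conjugate gradient method, minimal residual method, rounding errors, delay of convergence, tridiagonal Toeplitz matrices, diffusion equation

**AMS subject classifications.** 65F10, 65G50, 15B05

## 1. Introduction

Consider a linear algebraic system

$$Ax=b, \tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive definite, with eigenvalues $\lambda_1<\dots<\lambda_n$ and orthonormal eigenvectors $q_1,\dots,q_n$. We take $x_0=0$ and $\|b\|=1$, and write $b=\sum_j\varrho_jq_j$. Let $\pi_k$ be the set of polynomials $p$ of degree at most $k$ with $p(0)=1$. Among the vectors $p(A)b$ with $p\in\pi_k$, the $k$th CG or MR residual minimizes

$$\|r\|_*=(r^TA^{\mu-1}r)^{1/2},\qquad \mu=0\ \text{(CG)},\quad \mu=1\ \text{(MR)}.$$

For CG this is the $A$-norm of the error [7], and for MR it is the Euclidean norm of the residual. It vanishes in step $n$. Liesen and Tichý [10], [11, (2.2), (2.5)] showed that its value in step $n-1$ is

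$$R=\Big(\sum_{j=1}^n\frac{\lambda_j^{1-\mu}L_j^2}{\varrho_j^2}\Big)^{-1/2},\qquad L_j=\prod_{l\ne j}\frac{\lambda_l}{|\lambda_l-\lambda_j|}, \tag{1.2}$$

with $R=0$ if some $\varrho_j$ vanishes. In [11] they used this formula to find the slowest convergence for tridiagonal Toeplitz matrices. Their double precision experiment with the one-dimensional Poisson equation agrees with the exact theory. Other exact arithmetic results for this model problem appear in [9, 14], and general eigenvalue distributions are treated in [2, 3].

For other matrices, rounding errors can delay convergence far beyond step $n$. Building on Paige's analysis [16], Greenbaum [5] proved that a perturbed CG run corresponds to an exact run for a larger matrix whose eigenvalues lie close to those of $A$. Chen [4] recently gave a simple proof. This correspondence yields upper bounds on the delay, and the experiments of Greenbaum and Strakoš [6] indicate that it predicts the delay well. Notay [15] studied isolated eigenvalues, and Musco, Musco and Sidford [13] proved degree lower bounds for the polynomial problem that arises from Greenbaum's theorem. Such bounds do not by themselves show that a perturbed run is slow. See [12] for a survey, [21] for recent examples, and [1, Section 2.6] for open questions. We know of no published result that determines the delay to leading order for a discretized differential equation.

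In this paper we obtain such a result for $-(au')'=f$. Under the error model of Section 2.1, and for a tolerance $n^{-s}\le n^{-2}R$, both methods need

$$(\tau+o(1))\,n\ \text{ steps},\qquad \tau=\int_0^1\sqrt{\frac{a_{\max}}{a(t)}}\,dt, \tag{1.3}$$

with probability tending to one. Moreover, the next-to-last quantity (1.2) remains an asymptotic lower bound for $(\tau-o(1))n$ steps. Within the model, $\tau$ depends neither on the precision nor on the distribution of the errors. It can be arbitrarily large, and it equals one only for constant $a$. Thus the Poisson problem of [11] is the only unpreconditioned problem of this class for which exact arithmetic predicts the correct step count.

Section 2 introduces the error model and shows, for any matrix with sufficiently dense spectrum, that the computed Lanczos matrix is asymptotically Toeplitz. Section 3 proves (1.3), allowing also for diagonal preconditioning. Section 4 treats the cases without delay, and Section 5 contains the conclusions. The Appendix proves the version of Greenbaum's theorem that we need.

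## 2. The MR and CG recurrences with rounding errors

Throughout this section the eigenvalues of $A$ lie in $[n^{-3},2]$. They need not be distinct.

### 2.1. The error model

Put $\langle x,y\rangle=x^TA^\mu y$. Starting from $r_0=p_0=b$, we compute

$$\begin{aligned}
\gamma_k&\approx\frac{\langle r_k,r_k\rangle}{\langle p_k,Ap_k\rangle},& x_{k+1}&=x_k+\gamma_kp_k+\Delta x_k,\\
&& r_{k+1}&=r_k-\gamma_kAp_k+\Delta r_k,\\
\delta_{k+1}&\approx\frac{\langle r_{k+1},r_{k+1}\rangle}{\langle r_k,r_k\rangle},& p_{k+1}&=r_{k+1}+\delta_{k+1}p_k+\Delta p_k.
\end{aligned}\tag{2.1}$$

For $\mu=0$ this is the Hestenes–Stiefel algorithm. For $\mu=1$ it is the conjugate residual form of MR, with $Ap_k$ computed in each step. We fix $s>0$ and stop at

$$N=\min\{k:\|r_k\|\le n^{-s}\}.$$

There are two assumptions on the errors.

**(E1)** The relative errors in $\gamma_k$ and $\delta_{k+1}$ are at most $\varepsilon$, and

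$$\|\Delta x_k\|\le\varepsilon(\|x_k\|+\gamma_k\|p_k\|),\qquad \|\Delta r_k\|\le\varepsilon(\|r_k\|+\gamma_k\|p_k\|),$$
$$\|\Delta p_k\|\le\varepsilon(\|r_{k+1}\|+\delta_{k+1}\|p_k\|).$$

Here $\varepsilon\le n^{-C_0}$, where $C_0$ is a sufficiently large constant depending only on $s$.

**(E2)** Each of the vectors $\Delta r_k,\Delta p_k$ has the form $\sigma\zeta$. The scale $\sigma\in[\exp(-n^{1/10}),1]$ is determined by the preceding computation. Conditionally on that computation, the entries of $\zeta$ are independent, with mean zero, modulus at most one, and variance at least a fixed $c_0>0$.

Assumption (E1) holds in ordinary floating point arithmetic with a sufficiently large multiple of $\log n$ digits. Assumption (E2) permits discrete distributions that depend on the past. For example, it holds if the entries of an updated vector are stochastically rounded to a common grid of suitable width and then moved by one grid unit with a random sign. The errors in the scalars may be adversarial.

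A lower bound needs some assumption beyond (E1), since (E1) permits zero errors. Even IEEE arithmetic runs the Lanczos algorithm exactly for certain tridiagonal inputs [19].

We call a positive quantity *moderate* if it lies in $[n^{-C},n^C]$, and a quantity *negligible* if its norm is at most $\varepsilon n^C$. Here $C$ depends only on $s$, and not on $C_0$. We write $X\simeq Y$ if $X-Y$ is negligible. The constant $C_0$ is chosen so that negligible quantities are smaller than the finitely many inverse powers of $n$ with which we compare them. All statements are for sufficiently large $n$, and $c,C$ denote positive constants independent of $n$.

### 2.2. General results

Put $k_*=\min\{N,n^2\}$ and $\omega_j=(\langle b,b\rangle\delta_1\cdots\delta_j)^{1/2}$. The first lemma collects local properties of a standard kind; cf. [20].

**LEMMA 2.1.** *Assume (E1). For $j<k_*$, the quantities $\|r_j\|,\|p_j\|,\gamma_j,\omega_j$, and $\delta_j$ for $j\geq1$, are moderate. Moreover,*

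$$\langle r_j,r_j\rangle\simeq\omega_j^2,\qquad\langle r_j,r_{j+1}\rangle\simeq0,\qquad b-Ax_{j+1}\simeq r_{j+1}.$$

*Proof.* Let $\xi_j=\langle p_j,r_j\rangle/\langle r_j,r_j\rangle-1$, so that $\xi_0=0$. Suppose that $\|r_i\|\le n^2$ and $|\xi_i|\le1/2$ for $i\le j<k_*$. We have $\|r_i\|>n^{-s}$ and $\omega_i^2=\langle r_i,r_i\rangle(1+O(i\varepsilon))$. Hence all products $\delta_{l+1}\cdots\delta_i=\omega_i^2/\omega_l^2$ are moderate.

The recurrence for $p_i$ now gives $\|p_i\|\le n^C$, and $|\xi_i|\le1/2$ gives $\|p_i\|\ge n^{-C}$. Thus $\gamma_i$ is moderate and the errors are negligible, with exponents independent of $j$. From (2.1),

$$\|r_{j+1}\|_*^2\simeq\|r_j\|_*^2-\gamma_j(1+2\xi_j)\langle r_j,r_j\rangle,\qquad \langle p_j,r_{j+1}\rangle\simeq\xi_j\langle r_j,r_j\rangle.$$

Summing the first relation gives $\|r_{j+1}\|^2\le2\|r_{j+1}\|_*^2\le2(n^3+1)\le n^4$. If $j+1<k_*$, the second gives $\xi_{j+1}\simeq\xi_j$. There are at most $n^2$ steps, so the induction closes.

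Summing the errors in the updates of $x_j$ and $r_j$ proves the assertion about the true residual. Finally, for $j\ge1$,

$$\langle r_j,r_{j+1}\rangle\simeq\gamma_j\langle p_j-r_j,Ap_j\rangle\simeq\gamma_j\delta_j\langle Ap_{j-1},p_j\rangle,$$

$$\gamma_{j-1}\langle Ap_{j-1},p_j\rangle\simeq\langle r_{j-1}-r_j,r_j\rangle+\langle r_j,r_j\rangle=\langle r_{j-1},r_j\rangle.$$

So $\langle r_j,r_{j+1}\rangle/(\gamma_j\omega_j^2)$ changes negligibly in each step. It is negligible for $j=0$. □

The *computed* coefficients define polynomials by

$$\varphi_0=\psi_0=1,\qquad\varphi_{k+1}=\varphi_k-\gamma_kz\psi_k,\qquad\psi_{k+1}=\varphi_{k+1}+\delta_{k+1}\psi_k.$$

They also define the Lanczos matrix $T_k=B_kB_k^T$. Here $B_k$ is lower bidiagonal, with diagonal entries $\gamma_j^{-1/2}$, $0\le j<k$, and subdiagonal entries $-(\delta_j/\gamma_{j-1})^{1/2}$, $1\le j<k$.

Let $V_k$ have the columns $A^{\mu/2}r_j/\omega_j$, $0\le j<k$, and let $e_i$ denote the $i$th unit vector. Eliminating the $p_j$ from (2.1) gives, for $1\le k\le k_*$,

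$$AV_k\simeq V_kT_k-\frac{A^{\mu/2}r_ke_k^T}{\gamma_{k-1}\omega_{k-1}}. \tag{2.2}$$

The row vector $y(z)=(\varphi_j(z)/\omega_j)_{0\le j<k}$ satisfies the corresponding exact relation

$$y(z)(T_k-zI)=\frac{\varphi_k(z)e_k^T}{\gamma_{k-1}\omega_{k-1}}. \tag{2.3}$$

In particular, the zeros of $\varphi_k\in\pi_k$ are the eigenvalues of $T_k$.

The vectors $r_k$ and $\varphi_k(A)b$ can be very different. We can nevertheless compare some of their coordinates.

**LEMMA 2.2.** *Assume (E1) and let $k\le k_*$. If $\varphi_k$ has no zero within distance $n^{-8}$ of $\lambda_j$, then $q_j^Tr_k/\varphi_k(\lambda_j)\simeq\varrho_j$.*

*Proof.* The case $k=0$ is trivial. Otherwise, multiply (2.2) by $q_j^T$ from the left and by $(T_k-\lambda_jI)^{-1}e_1$ from the right. The latter vector has norm at most $n^8$. We obtain

$$\frac{\varrho_j}{\omega_0}\simeq q_j^Tr_k\,\frac{e_k^T(T_k-\lambda_jI)^{-1}e_1}{\gamma_{k-1}\omega_{k-1}}=\frac{q_j^Tr_k}{\omega_0\varphi_k(\lambda_j)},$$

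where the equality follows from (2.3). □

The next lemma is a form of Greenbaum's theorem [5]. A proof for (2.1) is given in the Appendix.

**LEMMA 2.3.** *Assume (E1) and let $1\le k<k_*$. There is a negligible $\varepsilon'\geq0$ such that $\|T_k\|\le\|A\|+\varepsilon'$ and*

$$\|r_k\|\le n^C\min_{p\in\pi_k}\ \max_j\ \max_{z\in[\lambda_j-\varepsilon',\lambda_j+\varepsilon']}|p(z)|. \tag{2.4}$$

### 2.3. Random errors and tridiagonal Toeplitz matrices

In exact arithmetic, $\varphi_k$ can be exponentially large between the eigenvalues. Random errors rule this out if the spectrum is dense in the following sense:

**(S)** Every subinterval of $[0,1]$ of length $n^{-1/4}$ contains at least $c\sqrt n$ eigenvalues of $A$.

The difficulty is that the coefficients depend on the errors and might cancel their effect. We show that a short block of steps has too few coefficients to do so.

We use the following small ball inequality [17, Corollary 2.4]. If $\zeta$ has independent entries with mean zero, variance one and modulus at most $K$, then for every fixed matrix $G\neq0$ and vector $y$,

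$$\mathbb P\big(\|G\zeta-y\|<\tfrac12\|G\|_F\big)\le2\exp\Big(-\frac{c\|G\|_F^2}{K^4\|G\|^2}\Big). \tag{2.5}$$

**THEOREM 2.4.** *Assume (E1), (E2) and (S). For every $b$, with probability at least $1-\exp(-n^{1/4})$,*

$$\max_{z\in[0,1]}|\varphi_k(z)|\le\exp\big(3kn^{-1/90}+n^{1/8}\big)\qquad\text{for all }k\le k_*. \tag{2.6}$$

*Proof.* After replacing $c_0$ by $c_0/4$, we may assume that every scale $\sigma$ is a power of two. After the iteration has stopped, we continue the sequence of vectors $\zeta$ with independent random signs.

Let $m=\lfloor n^{1/9}\rfloor$, and divide the iteration into blocks of $m$ steps. A block consists of $2m$ updates of the pair $X=(r,p)$, given alternately by matrices of the form

$$E_\nu(z)=\begin{bmatrix}1&-\gamma z\\0&1\end{bmatrix}\quad(\nu\text{ odd}),\qquad E_\nu(z)=\begin{bmatrix}1&0\\1&\delta\end{bmatrix}\quad(\nu\text{ even}).$$

Update $\nu$ adds an error $\sigma_\nu\zeta_\nu$ to component $i_\nu$ of the pair, where $i_\nu=1$ for odd $\nu$ and $i_\nu=2$ for even $\nu$. With $\Phi_\nu=E_{2m}\cdots E_{\nu+1}$ and $\Phi_{2m}=I$,

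$$X_{\rm end}=\Phi_0(A)X_{\rm start}+\sum_{\nu=1}^{2m}\sigma_\nu(\Phi_\nu e_{i_\nu})(A)\,\zeta_\nu. \tag{2.7}$$

Call the block *bad* if it ends before step $k_*$ and $\max_{[0,1]}\|\Phi_0\|\ge\exp(2n^{1/10})$. We bound the probability that a given block is bad.

*Step 1: A bad block amplifies errors at many eigenvalues.* The entries of $\Phi_0$ are polynomials of degree at most $m$. Markov's inequality bounds the derivative of such a polynomial on $[0,1]$ by $2m^2$ times its maximum, and $m^2n^{-1/4}\to0$. Hence, in a bad block,

$$\|\Phi_0(z)\|\ge\tfrac14\exp(2n^{1/10}) \tag{2.8}$$

on a subinterval of length $n^{-1/4}$. By (S), this interval contains at least $\ell=\lfloor c\sqrt n\rfloor$ eigenvalues. Define

$$\Omega(z)=\max_{1\le\nu\le2m}\sigma_\nu\|\Phi_\nu(z)e_{i_\nu}\|.$$

Since $\Phi_1e_1=\Phi_2(e_1+e_2)$, the terms $\nu=1,2$ control both columns of $\Phi_2$. Also $\Phi_0=\Phi_2E_2E_1$, and the coefficients are at most $n^C$ by Lemma 2.1. Therefore

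$$\|\Phi_0(z)\|\le n^C\exp(n^{1/10})\,\Omega(z),\qquad z\in[0,1]. \tag{2.9}$$

*Step 2: Reduction to finitely many coefficient sequences.* Round the $2m$ coefficients down to multiples of $n^{-C'm}$. Call the rounded coefficients, together with the $2m$ scales, a *pattern*. There are at most $\exp(Cm^2\log n)$ patterns.

A tilde will denote a quantity formed from a pattern. In particular, $\tilde X_{\rm end}$ is defined by (2.7), with the actual $X_{\rm start}$ and $\zeta_\nu$. If $C'$ is large enough, the rounding changes both $X_{\rm end}$ and $\Phi_0(z)$, $z\in[0,1]$, by at most one in norm.

Inequality (2.9) also holds for the pattern, and $\|X_{\rm end}\|\le n^C$. By (2.8), the pattern of a bad block therefore has these two properties:

- There are $\ell$ indices $j$ with $\tilde\Omega(\lambda_j)\ge\exp(n^{1/10}/2)$.
- $\|\tilde X_{\rm end}\|\le\exp(n^{1/10}/2)$.

The first property depends only on the pattern. For each pattern that has it, fix a set $J$ of $\ell$ such indices and put

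$$Z=\big(q_j^T\tilde X_{\rm end}/\tilde\Omega(\lambda_j)\big)_{j\in J}\in\mathbb R^{2\ell},$$

where $q_j^T$ is applied to both components of the pair. If the block is bad, then $\|Z\|\le1$ for at least one of these patterns.

*Step 3: The probability for one pattern.* Fix a pattern, without conditioning on its occurrence. Then

$$Z=Z_0+\sum_{\nu=1}^{2m}G_\nu\zeta_\nu,$$

where $Z_0$ is known at the start of the block and the $G_\nu$ are deterministic. By the definition of $\tilde\Omega$ and the orthonormality of the $q_j$,

$$\|G_\nu\|\le1,\qquad\sum_\nu\|G_\nu\|_F^2\ge\ell.$$

Choose $\nu_0$ with $\|G_{\nu_0}\|_F^2\ge\ell/(2m)$, and let $Z'=Z_0+\sum_{\nu\le\nu_0}G_\nu\zeta_\nu$. Apply (2.5) conditionally on the past, after scaling the entries of $\zeta_{\nu_0}$ to variance one. This gives $\|Z'\|\ge c(\ell/m)^{1/2}$, except with probability $2\exp(-c\ell/m)$.

On this event put $v=Z'/\|Z'\|$. For $\nu>\nu_0$ and real $t$, Hoeffding's lemma gives

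$$\mathbb E\big[\exp(t\,v^TG_\nu\zeta_\nu)\mid\text{past}\big]\le e^{t^2/2}.$$

So for $y>0$, the conditional probability that $v^T(Z-Z')\le-y$ is at most $\exp(-y^2/(4m))$. But $\|Z\|\le1$ requires $v^T(Z-Z')\le1-\|Z'\|$. Hence

$$\mathbb P(\|Z\|\le1)\le3\exp(-c\ell/m^2)\le3\exp(-cn^{5/18}).$$

*Step 4: Conclusion.* There are at most $n^2$ blocks and $\exp(Cn^{2/9}\log n)$ patterns. Thus no block is bad, with probability at least $1-\exp(-n^{1/4})$. In that case $\varphi_k$ is obtained from $(1,1)^T$ by at most $k/m$ block matrices of norm at most $\exp(2n^{1/10})$, followed by at most $2m$ updates of norm at most $n^C$. This proves (2.6). □

For $k=O(n)$, the bound (2.6) is $e^{o(n)}$. This determines most of the computed coefficients. The proof below follows the idea that a regular measure has asymptotically constant recurrence coefficients in the mean; cf. Simon [18].

**COROLLARY 2.5.** *Suppose in addition that $\|A\|\le1+o(1)$. Whenever (2.6) holds, and $k<k_*$ with $k=O(n)$,*

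$$\big\|T_k-\tfrac14\operatorname{tridiag}(-1,2,-1)\big\|_F^2=o(n).$$

*Proof.* Let $t_1,\dots,t_{2k-1}$ be twice the moduli of the nonzero entries of $B_k$. Lemma 2.3 gives $\|B_k\|\le1+o(1)$. Evaluating the quadratic form of $B_k$ at $(1,-1,1,\dots)^T$ yields $\sum t_i\le2k+o(n)$.

The leading coefficient of $\varphi_k$ has modulus $\gamma_0\cdots\gamma_{k-1}$. By (2.6) and the extremal property of the Chebyshev polynomials, this is at most $4^ke^{o(n)}$. Consequently,

$$\prod_it_i=2^{2k-1}\frac{(\gamma_{k-1}\delta_1\cdots\delta_{k-1})^{1/2}}{\gamma_0\cdots\gamma_{k-1}}\ge e^{-o(n)}.$$

Thus $\sum(t_i-1-\log t_i)=o(n)$. Since $t-1-\log t\ge c(t-1)^2$ on $(0,3]$, we get $\sum(t_i-1)^2=o(n)$. The claim follows from $T_k=B_kB_k^T$. □

## 3. One-dimensional diffusion problems

We now turn to

$$-(a(t)u'(t))'=f(t),\quad t\in(0,1),\qquad u(0)=u_0,\quad u(1)=u_1. \tag{3.1}$$

We assume that $\inf a>0$, and that $[0,1]$ is a finite union of intervals of positive length on each of which $a$ is Lipschitz. Let $h=1/(n+1)$ and $a_i=a((i+\frac12)h)$ for $0\le i\le n$. Central differences give a tridiagonal matrix $K$ with diagonal entries $a_{i-1}+a_i$ and off-diagonal entries $-a_i$.

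We allow a preconditioner $D=\operatorname{diag}(d_1,\dots,d_n)$, where $d_i=d(ih)$ for a positive Lipschitz function $d$ on $[0,1]$. In (1.1) we then have $A=D^{-1/2}KD^{-1/2}$, and the data of (3.1) give the right hand side obtained by normalizing

$$D^{-1/2}\big(h^2[f(h),\dots,f(nh)]^T+a_0u_0e_1+a_nu_1e_n\big). \tag{3.2}$$

Put $w=a/d$ and $w_{\max}=\sup w$, and define

$$\tau=\int_0^1\sqrt{\frac{w_{\max}}{w(t)}}\,dt\ \ge1. \tag{3.3}$$

For $d=1$ this is the constant in (1.3). We scale the equation so that $w_{\max}=1/4$. Constants may now depend on $a$ and $d$, and $X\asymp Y$ means $cY\le X\le CY$.

### 3.1. Eigenvalues and Lagrange factors

Let $\chi(z)=\prod_j(1-z/\lambda_j)$, so that

$$L_j=1/|\lambda_j\chi'(\lambda_j)|. \tag{3.4}$$

The Green's function of the complement of $[0,1]$, with pole at infinity, is $g(z)=|\operatorname{Im}\theta|$, where $z=\sin^2(\theta/2)$. Define

$$\Gamma(z)=\int_0^1g\Big(\frac{z}{4w(t)}\Big)\,dt.$$

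Both functions are continuous on $\mathbb C$. The power series of the arcsine shows that, as $z\to0$,

$$g(z)=2|\operatorname{Im}\sqrt z|\,(1+O(|z|)),\qquad\Gamma(z)=\tau g(z)\,(1+O(|z|)). \tag{3.5}$$

The following lemma takes the place of the explicit formulas in [11, Section 3].

**LEMMA 3.1.** *There is a constant $z_0>0$ such that the following hold.*

*(a) We have $\lambda_j\ge cj^2/n^2$ and $\lambda_n\le1+O(1/n)$, and $A$ satisfies (S).*

*(b) For all $j$, $L_j\asymp n|q_j(1)q_j(n)|/\lambda_j$, where $q_j(i)=e_i^Tq_j$.*

*(c) If $\lambda_j\le z_0$, then $q_j(1)^2\asymp q_j(n)^2\asymp\lambda_j/n$ and $L_j\asymp1$. The eigenvalues in $[0,z_0]$ are at least $cn^{-4}$ apart, and $|\chi'|\le Cn^2$ on this interval.*

*(d) Uniformly on compact sets, $|\chi(z)|\le\exp(n\Gamma(z)+o(n))$. Uniformly for $|z|\le z_0$ with $\min_j|z-\lambda_j|\ge n^{-2}$, also $|\chi(z)|\ge\exp(n\Gamma(z)-o(n))$.*

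*Proof.* (a) The Rayleigh quotient is $\sum a_i(y_{i+1}-y_i)^2/\sum d_iy_i^2$, with $y_0=y_{n+1}=0$. Comparison with constant coefficients gives the lower bound. The quotient is at most $\max_i2(a_{i-1}+a_i)/d_i\le1+O(1/n)$.

To prove (S), choose $l=\lfloor c_1n^{3/4}\rfloor$ consecutive grid points within one Lipschitz piece, next to a point where $w$ approaches its supremum. For small $c_1$, the corresponding principal submatrix differs from $\frac14\operatorname{tridiag}(-1,2,-1)$ by at most $\frac14n^{-1/4}$ in norm. The latter matrix has the eigenvalues $\sin^2(j\pi/(2l+2))$. At least $ln^{-1/4}/\pi-1$ of them lie in the middle half of any interval considered in (S). Decoupling the submatrix changes $A$ by a matrix of rank at most four, so (S) follows from Weyl's inequalities.

(b) We have $\det K=(\prod_{i=0}^na_i)\sum_{i=0}^na_i^{-1}$. By Cramer's rule, $e_1^TA^{-1}e_n\asymp1/n$ and

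$$\frac1{\chi(z)}=\frac{e_1^T(A-zI)^{-1}e_n}{e_1^TA^{-1}e_n}. \tag{3.6}$$

Taking residues and using (3.4) proves (b).

(c) For $0\le z\le z_0$, solve

$$y_{i+1}=y_i+F_i/a_i,\qquad F_{i+1}=F_i-zd_{i+1}y_{i+1},\qquad y_0=0,\quad F_0=1.$$

Then $\chi(z)=y_{n+1}(z)/y_{n+1}(0)$, and $y_{n+1}(0)=\sum a_i^{-1}\asymp n$. For $0\le i<n$ consider the form

$$Q_i(y,F)=F^2+zd_{i+1}yF+zd_{i+1}a_iy^2.$$

If $z_0$ is small, then $Q_i(y,F)\asymp F^2+zy^2$. Substitution shows that $Q_i(y_i,F_i)=Q_i(y_{i+1},F_{i+1})$. Replacing $Q_i$ by $Q_{i+1}$ changes the logarithm of this value by at most

$$C(|a_{i+1}-a_i|+|d_{i+2}-d_{i+1}|).$$

Since $a$ and $d$ have bounded variation, we conclude that

$$F_i^2+zy_i^2\asymp1,\qquad0\le i\le n. \tag{3.7}$$

Thus $|y_{n+1}|\le Cn$, and $|\chi|\le C$ on $[0,z_0]$. Markov's inequality gives $|\chi'|\le Cn^2$ and $|\chi''|\le Cn^4$ there.

If $z=\lambda_j$, then $y_{n+1}=0$, and (3.7) gives $|y_1|\asymp|y_n|\asymp1$. Summation by parts yields $\sum F_i^2/a_i=\lambda_j\sum d_iy_i^2$, and by (3.7) both sides are of order $n$. As $q_j$ is a multiple of $D^{1/2}y$, the estimates for its end entries follow. Part (b) then gives $L_j\asymp1$.

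By (3.4), $|\chi'(\lambda_j)|\ge c$. Since $\chi'$ vanishes between consecutive eigenvalues, the bound on $\chi''$ proves the separation.

(d) For fixed $l$, we have $(A^l)_{ii}=\binom{2l}{l}w(ih)^l+O(1/n)$ for all but $O(1)$ indices $i$. The eigenvalue distribution therefore converges to the average over $t$ of the arcsine distributions on $[0,4w(t)]$, as in the theorem of Kac, Murdock and Szegő [8].

The integral of $\log|z-\cdot|$ against the arcsine distribution on $[0,4w]$ is $\log w+g(z/(4w))$. Also, $n^{-1}\log\det A\to\int_0^1\log w$ by the formula for $\det K$. Hence $n^{-1}\log|\chi|\to\Gamma$ locally uniformly outside $[0,1]$.

The upper bound extends across $[0,1]$, because $|\chi(z)|$ increases with $|\operatorname{Im}z|$ and $\Gamma$ is continuous. For the lower bound, take $z_0\le4\inf w$, so that $\Gamma=0$ on $[0,z_0]$. Near this interval, use the continuity of $\Gamma$ and the bound $|\chi(z)|\ge cn^{-3}$, which follows from (3.6) when $\min_j|z-\lambda_j|\ge n^{-2}$. □

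### 3.2. The number of iteration steps

**THEOREM 3.2.** *Fix $s>0$ and $\eta\in(0,1)$. Apply CG or MR in the form (2.1) to the matrix $A$ of this section, with errors satisfying (E1). For all sufficiently large $n$ the following hold.*

*(i) For every $b$ and all such errors,*

$$N\le(1+\eta)\tau n,\qquad\|b-Ax_N\|\le2n^{-s}.$$

*(ii) Suppose also that (E2) holds and that the quantity (1.2) satisfies $R\ge n^{2-s}$. Then $N=n$ in exact arithmetic. With the errors, with probability at least $1-\exp(-n^{1/4})$, we have $N>(1-\eta)\tau n$ and*

$$\|b-Ax_k\|_*\ge(1-\eta)R\qquad\text{for all }k\le(1-\eta)\tau n. \tag{3.8}$$

*Proof.* (i) Let $k=\lfloor(1+\eta)\tau n\rfloor$. We construct a polynomial for (2.4). By (3.5), we can choose $\rho\in(0,z_0)$ such that $\Gamma\le(1+\eta/2)\tau g$ on $|z|\le\rho$. Choose $M$ with $M\rho/2\ge1+\max_{|z|\le2}\Gamma(z)$, and put

$$F(z)=\chi(z)e^{-Mnz}.$$

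Then $F(0)=1$. Let $z$ belong to one of the intervals in (2.4). If $z\le\rho$, Lemma 3.1(c) gives $|F(z)|\le Cn^2\varepsilon'$. If $z>\rho$, Lemma 3.1(d) gives $|F(z)|\le e^{-n/2}$.

Next consider the ellipse $g(z)=\beta$, for a small fixed $\beta>0$. On it, $\operatorname{Re}z\ge-\beta^2$, and $|z|>\rho$ implies $\operatorname{Re}z\ge\rho/2$. Hence, on the whole ellipse,

$$\Gamma(z)-M\operatorname{Re}z\le(1+\eta/2)\tau\beta+M\beta^2\le(1+3\eta/4)\tau\beta.$$

The $j$th Chebyshev coefficient of $F$ on $[0,1]$ is therefore bounded by

$$2\exp\big(n(1+3\eta/4)\tau\beta-j\beta+o(n)\big).$$

Truncation at degree $k$ gives a polynomial $p$ with $|p-F|\le e^{-cn}$ on a fixed neighborhood of $[0,1]$. This neighborhood contains the origin and all intervals in (2.4).

If $k<N$, then (2.4), applied to $p/p(0)$, gives $\|r_k\|\le n^C(\varepsilon'+e^{-cn})<n^{-s}$. This is a contradiction, so $N\le k$. The bound on the true residual follows from Lemma 2.1.

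(ii) By Lemma 3.1(a), $\|r\|\ge cn^{-1}\|r\|_*$ for every $r$. Thus $R\ge n^{2-s}$ implies $N=n$ in exact arithmetic.

Now assume that (2.6) holds, which has the stated probability by Theorem 2.4. Let $k\le\min\{N,(1-\eta)\tau n\}$. The Bernstein–Walsh inequality gives

$$|\varphi_k(z)|\le e^{kg(z)}\max_{[0,1]}|\varphi_k|\le\exp\big((1-\eta)\tau ng(z)+o(n)\big). \tag{3.9}$$

We will show that $\varphi_k$ obeys an approximate Lagrange interpolation formula on the small eigenvalues, even though its degree may exceed $n$. Define the entire function

$$H(z)=e^{-nz}\left(\frac{\sin(\eta n\sqrt z/4)}{\eta n\sqrt z/4}\right)^2.$$

It satisfies $H(0)=1$ and $0\le H\le1$ on $[0,\infty)$. By (3.5), there is $\rho\in(0,z_0/2)$ such that, for $|z|\le2\rho$,

$$|H(z)|\le\exp\big(-n\operatorname{Re}z+\eta ng(z)/3\big),\qquad\Gamma(z)\ge(1-\eta/3)\tau g(z). \tag{3.10}$$

After decreasing $\rho$ if necessary, we also have

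$$\operatorname{Re}z+\eta g(z)/3\ge\rho/2\qquad\text{for }\rho\le|z|\le2\rho. \tag{3.11}$$

Indeed, this is clear for $|\arg z|\le\pi/3$, and otherwise the left side is at least $\eta\sqrt\rho/6-2\rho$. Choose $\rho_n\in[\rho,2\rho]$ at distance at least $n^{-2}$ from all eigenvalues.

Let $J$ consist of the indices $j$ with $\lambda_j<\rho_n$ for which $\varphi_k$ has a zero within distance $n^{-8}$ of $\lambda_j$. Select one such zero $\theta_j$ for each $j\in J$. By Lemma 3.1(c) these zeros are distinct, so

$$P(z)=\varphi_k(z)\prod_{j\in J}\frac{z-\lambda_j}{z-\theta_j}$$

is a polynomial that vanishes at $\lambda_j$ for $j\in J$. Each factor of the product is $1+O(n^{-4})$ at the origin, on the circle $|z|=\rho_n$, and at each $\lambda_i<\rho_n$ with $i\notin J$. At all these points the product is therefore $1+o(1)$.

By (3.9)–(3.11), Lemma 3.1(d) and $\tau\ge1$, on the circle we have

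$$\left|\frac{P(z)H(z)}{\chi(z)}\right|\le\exp\big(-n\operatorname{Re}z-\eta ng(z)/3+o(n)\big)\le e^{-n\rho/4}.$$

The residue theorem now gives

$$P(0)+\sum_{\lambda_j<\rho_n}\frac{P(\lambda_j)H(\lambda_j)}{\lambda_j\chi'(\lambda_j)}=\frac1{2\pi i}\oint_{|z|=\rho_n}\frac{P(z)H(z)}{z\chi(z)}\,dz=o(1).$$

With (3.4), this implies

$$\sum_{\lambda_j<\rho_n,\ j\notin J}L_jH(\lambda_j)|\varphi_k(\lambda_j)|\ge1-o(1). \tag{3.12}$$

For the indices in this sum, (1.2) and Lemma 3.1 give $|\varrho_j|\ge R\lambda_j^{(1-\mu)/2}L_j\ge cn^{1-s}$. Hence Lemma 2.2 yields

$$|\varphi_k(\lambda_j)|=(1+o(1))\,|q_j^Tr_k|/|\varrho_j|.$$

Applying the Cauchy–Schwarz inequality to (3.12), we obtain, uniformly in $k$,

$$\|r_k\|_*\ge(1-o(1))\Big(\sum_{\lambda_j\le z_0}\frac{\lambda_j^{1-\mu}L_j^2H(\lambda_j)^2}{\varrho_j^2}\Big)^{-1/2}\ge(1-o(1))R. \tag{3.13}$$

In particular, $\|r_k\|\ge cn^{1-s}>n^{-s}$, so $k\ne N$. This proves $N>(1-\eta)\tau n$. Finally, (3.8) follows from (3.13) and Lemma 2.1. □

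### 3.3. Boundary data and unbiased initial residuals

For the Poisson equation, $b=e_1$ is a worst-case right hand side for the next-to-last CG step [11, Section 3.2]. It corresponds to $f=0$, $u_0\neq0$ and $u_1=0$. The vector with $\varrho_j=n^{-1/2}$ for all $j$ is called *unbiased* in [11]. Theorem 3.2 applies to both vectors, and also to generic data in (3.1).

**COROLLARY 3.3.** *Assume (E1) and (E2). For both CG and MR, $N/n\to\tau$ in probability in each of the following cases:*

*(i) $b=e_1$ and $s\ge4$;*

*(ii) $b$ is unbiased and $s\ge4$;*

*(iii) $b$ is given by (3.2) and $s\ge7$, for any fixed bounded $f$, any $u_1$, and almost every $u_0$.*

*In case (ii), CG also satisfies, for each fixed $\eta\in(0,1)$ and with probability tending to one,*

$$\frac{\|x-x_k\|_A}{\|x-x_0\|_A}\ge c\,\eta^{3/2}\qquad\text{for all }k\le(1-\eta)\tau n, \tag{3.14}$$

*where $c$ depends only on $a$ and $d$.*

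*Proof.* We verify that $R\ge n^{2-s}$. Splitting the sums at $\lambda_j=z_0$, Lemma 3.1 gives

$$\sum_jL_j\le Cn,\qquad\sum_j\frac{L_j^2}{q_j(1)^2}\le Cn^2\sum_j\frac{q_j(n)^2}{\lambda_j^2}\le Cn^3.$$

Thus $R\ge cn^{-3/2}$ in cases (i) and (ii).

In case (iii), the $j$th eigenvector coordinate of (3.2) is an affine function of $u_0$ with slope $a_0d_1^{-1/2}q_j(1)\neq0$. The set of $u_0$ for which some coordinate has modulus less than $n^{-3}|q_j(1)|$ has measure $O(n^{-2})$. By the Borel–Cantelli lemma, almost every $u_0$ lies in only finitely many of these sets. The norm of (3.2) is bounded as $n\to\infty$. Hence $|\varrho_j|\ge cn^{-3}|q_j(1)|$ for all $j$ and all large $n$, and $R\ge cn^{-9/2}$.

For (3.14), the definition of $H$ and Lemma 3.1(a) give

$$\lambda_jH(\lambda_j)^2\le\frac C{n^2}\min\{\eta^{-2},\ \eta^{-4}j^{-2}\}.$$

With $\mu=0$ and $\varrho_j^2=1/n$, the sum in (3.13) is therefore at most $C\eta^{-3}/n$. Since $\|x-x_0\|_A^2=n^{-1}\sum\lambda_j^{-1}\le Cn$, the claim follows. □

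By (3.14), the delay also occurs for small tolerances that do not depend on the mesh. For constant coefficients and exact arithmetic, the relative error in case (ii) is asymptotically $(1-k/n)^{3/2}$; see [14] and [11, (4.2)]. The lower bound (3.14) has this form with $n$ replaced by $\tau n$.

## 4. Poisson equation and diagonal scaling

By (3.3), $\tau=1$ if and only if $a/d$ is constant. Without preconditioning, this is the Poisson equation. In this case even the step $n$ itself is preserved.

**PROPOSITION 4.1.** *If $a$ and $d$ are constant, then $N\le n$ for all sufficiently large $n$, every $b$, and all errors satisfying (E1).*

*Proof.* Here $A=\frac14\operatorname{tridiag}(-1,2,-1)$ and $\chi(z)=U_n(1-2z)/(n+1)$, where $U_n$ is the Chebyshev polynomial of the second kind. Thus $|\chi|\le1$ and $|\chi'|\le2n^2$ on $[0,1]$, which contains the intervals in (2.4). If $N>n$, then (2.4) with $p=\chi$ shows that $r_n$ is negligible, a contradiction. □

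For comparison, let $d=1$, and let $a$ be constant on each half of the domain, with values in the ratio $1:100$. For the data in Corollary 3.3, exact arithmetic takes $n$ steps, while the perturbed iteration takes $(5.5+o(1))n$ steps. Raising the precision from order $\log n$ to order $n^{1/10}$ digits does not change the factor.

If $a$ is Lipschitz and nonconstant, we may instead take $d$ proportional to $a$, which is asymptotically the Jacobi preconditioner. For the same kinds of data, this saves no steps in exact arithmetic. Under (E1) and (E2), it reduces the count from $(\tau+o(1))n$, with $\tau$ from (1.3), to $(1+o(1))n$. Its benefit for the step count thus comes entirely from its effect on the rounding errors.

The constant has a physical interpretation. By Corollary 2.5 and its proof, most computed coefficients satisfy $\gamma_k\approx4/\|A\|$ and $\delta_k\approx1$. With these values, (2.1) is the leapfrog scheme, at its stability limit, for a wave equation with local speed $\sqrt w$. A wave crosses the domain in time $\int_0^1w^{-1/2}$, and the limiting time step is asymptotically $h/\sqrt{w_{\max}}$. The quotient is $\tau/h\sim\tau n$.

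## 5. Conclusions

For one-dimensional diffusion problems and the random error model (E1)–(E2), we have determined the delay of MR and CG to leading order. The next-to-last convergence quantity of exact arithmetic remains an asymptotic lower bound for $(\tau-o(1))n$ steps, and the tolerance is reached $o(n)$ steps later. Random errors are therefore asymptotically as harmful as the worst errors allowed by (E1).

The Toeplitz model problem plays two roles. It is the only unpreconditioned problem in this class without delay, and its matrix is the one that the computed Lanczos matrices approach for all the others. The results are asymptotic, and the exponents in the error model have not been optimized. Whether the lower bound holds for generic data in round-to-nearest arithmetic is not settled here.

## Appendix

We prove Lemma 2.3. The argument is not new. It uses Paige's matrix $S$ from [22] and a dilation of the kind used by Chen [4].

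Let $T=T_{k+1}$, and let $V$ be $V_{k+1}$ with its columns normalized, which is a negligible change by Lemma 2.1. Write $X\doteq Y$ if $X-Y$ is negligible outside its last column. This relation is preserved under left multiplication by matrices of norm at most $n^C$, and under right multiplication by such matrices if they are upper triangular. By (2.2), $AV\doteq VT$.

Write $V^TV=I+U+U^T$ with $U$ strictly upper triangular. The matrix $G=UT-TU$ is upper triangular, and its diagonal is negligible by Lemma 2.1. Moreover,

$$G-G^T=V^TVT-TV^TV.$$

Since $V^TAV$ is symmetric, the right side is negligible outside its last row and column. Hence $G\doteq0$.

Put $S=I-(I+U)^{-1}$ and $Y=V(I-S)$. Then $S$ is strictly upper triangular, and direct multiplication gives $Y^TY=I-S^TS$. In particular, $\|S\|\le1$. Also,

$$ST-TS=(I-S)G(I-S)\doteq0.$$

It follows that $AYS^l\doteq YS^lT$ for $0\le l\le k$. Stack the matrices $Y,YS,\dots,YS^k$ vertically to form $W$. Since $S^{k+1}=0$,

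$$W^TW=\sum_{l=0}^k(S^T)^l(I-S^TS)S^l=I,\qquad(I\otimes A)W\doteq WT.$$

Let $W'$ and $E$ consist of the first $k$ columns of $W$ and of $(I\otimes A)W-WT$, respectively. Then $E$ is negligible, and $W'^TE=W'^T(I\otimes A)W'-T_k$ is symmetric. Define the symmetric matrix

$$\hat A=I\otimes A-EW'^T-W'E^T+W'(W'^TE)W'^T.$$

Its eigenvalues lie within $\varepsilon'=3\|E\|$ of those of $A$, so it is positive definite. The first $k$ columns of $\hat AW$ and $WT$ agree exactly. Thus $T_k=W'^T\hat AW'$, which proves the bound on $\|T_k\|$.

Comparison with (2.3) gives $\varphi_j(\hat A)We_1=(\omega_j/\omega_0)We_{j+1}$ for $0\le j\le k$. These vectors are mutually orthogonal, so they are the exact CG residuals for $\hat A$ with right hand side $We_1$. The minimization property of CG yields

$$\frac{\omega_k}{\omega_0}\le\kappa(\hat A)^{1/2}\min_{p\in\pi_k}\|p(\hat A)\|.$$

Since the condition number $\kappa(\hat A)$ is $O(n^3)$ and $\|r_k\|\le n^C\omega_k/\omega_0$, this proves (2.4). □
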